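# Algorithm Configuration Without a Prover or a Utility Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Utilitarian configuration procedures must be given a utility function before they run anything. They can also be far slower than a hypothetical prover, who knows the runtime distributions and only has to convince a skeptic. We determine, up to constant factors, the cost of doing without either. First, we give an experiment that is told no objective, yet establishes at once *every* monotone claim about an algorithm that a prover could have established in time $B$. With failure probability $\delta$, it takes time $O(B\log B\,\log(\log B/\delta))$. Second, when the objective is known, we give an anytime procedure that finds a best configuration in expected time $O(V\log(V/\delta))$ on every input, where $V$ is the prover's time on that input. Both bounds are tight already for expected utility. Both hold, with universal constants, for every objective that favours faster runs. Without that assumption, finding can be polynomially harder than verifying.

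## 1 Introduction

Choosing the parameters of a solver means running it many times, and most of the cost lies in runs that are slow to finish. Configuration procedures control this cost by stopping runs at a *captime*. Some set captimes heuristically (Hutter et al., 2009). Others come with guarantees for a capped form of mean runtime (Kleinberg et al., 2017, 2019; Weisz et al., 2019). Graham et al. (2023a) argued that the objective should instead be the expectation of a bounded, decreasing utility function. Graham et al. (2023b) gave a procedure for this objective, Utilitarian Procrastination (UP), which was later refined (Graham and Leyton-Brown, 2024; Graham et al., 2025).

This work leaves two basic questions. The first is how much time configuration requires. Graham et al. (2023b) compare UP with a prover who knows the runtime distributions and must convince a skeptic. They bound the number of runs and the captime separately, and leave open whether the prover's captimes can be matched. What the user pays, however, is total time. The second question is whether the utility function must be known in advance. Graham et al. (2025) name this requirement as a shortcoming of the framework.

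Neighbouring literatures address parts of these questions. Luby et al. (1993) showed that, if the goal is to see one run finish, not knowing the runtime distribution costs a logarithmic factor. Best arm identification has asymptotically optimal procedures for means (Garivier and Kaufmann, 2016), certain risk measures (Agrawal et al., 2021) and arms with different costs (Kanarios et al., 2024). None of these lets the learner censor an observation. Comparing estimators with two-point Hellinger bounds goes back to Donoho and Liu (1991); Narayanan et al. (2024) and Compton and Valiant (2025) give instance-wise results for uncensored samples. Hu and Ghuge (2026) combine monotonicity with Hellinger bounds on shifted CDFs to control regret. Wurth et al. (2026) postpone the choice of preference using a Bayesian race between anytime optimizers.

We answer both questions, assuming only that making runs faster never hurts. Our Envelope procedure returns a slow and a fast runtime distribution. Evaluating any monotone objective on these two gives confidence bounds as useful as those of a prover who knew both the input and the objective (Theorem 2). Our Monotone Racing procedure uses the objective and comes within a single logarithm of the prover (Theorem 3). Neither overhead can be improved (Theorem 1).

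We borrow the product form of survival estimates from Kaplan and Meier (1958), the use of many cheap and few expensive samples from multilevel Monte Carlo (Giles, 2008), and the pairing of a leader with a challenger from Kalyanakrishnan et al. (2012). The main new step is Lemma 5. A budget $B$ spans $\log B$ scales of time, each containing up to $\log B$ scales of probability, so treating them separately costs a factor $\log^2B$. We show that most errors at late times can be charged to errors at earlier times, leaving only $O(\log B)$ scales to pay for.

## 2 Setup

There are algorithms $i=1,\dots,n$, and time is measured in integer steps. Algorithm $i$ has a runtime distribution on $\{1,2,\dots,\infty\}$ with CDF $F_i$. The tuple $(F_1,\dots,F_n)$ is the *input*. Each run uses a fresh instance, so runs are independent. A run of length $T$ with captime $\kappa$ costs $\min(T,\kappa)$ and reveals $T$ if $T\le\kappa$. The *time* of a procedure is the total cost of its runs. Competing procedures may pause and resume runs; ours never do.

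For one distribution $F$, let $S=1-F$ and $c(\kappa)=\mathbb E\min(T,\kappa)$. Write $G\succeq F$ if $G(t)\ge F(t)$ for all $t$. The symbols $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ involve only universal constants, and $\delta\le1/10$ throughout.

**Definition 1 (monotone objective).** A real function $\Phi$ of runtime distributions is *monotone* if $G\succeq F$ implies $\Phi(G)\ge\Phi(F)$. Algorithm $i$ is *$\epsilon$-optimal* if $\Phi(F_i)\ge\max_j\Phi(F_j)-\epsilon$.

Expected utility is monotone, as is the worst expected utility over a set of users. So are the reciprocals of a runtime quantile, of a quantile-capped mean, and of the expected runtime under optimal restarts.

Captimes $0=\kappa_0<\dots<\kappa_K<\kappa_{K+1}=\infty$ divide time into *blocks* $(\kappa_{k-1},\kappa_k]$. The *block law* $Q_k$ is the law of $T$ given $T>\kappa_{k-1}$, with all values above $\kappa_k$ merged into a last point $\top$. Put $\bar Q_k=1-Q_k$, $p_k=Q_k(\kappa_k)$ and $q_k=1-p_k$. For $t$ in block $k$,
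$$S(t)=q_1\cdots q_{k-1}\,\bar Q_k(t).\tag{1}$$
Any tuple of block laws defines a distribution through (1). The law of an unreachable block may be chosen freely, and we treat that choice as part of the distribution's description. To *draw* from $Q_k$, we do runs at captime $\kappa_k$ until one enters block $k$. This takes expected time $w_k=c(\kappa_k)/S(\kappa_{k-1})$.

Let $H^2(P,P')=\sum_x(\sqrt{P\{x\}}-\sqrt{P'\{x\}})^2$. For laws on a finite ordered set, the *sandwich distance* $d(P,P')$ is the least $r$ for which there are laws $P^-\preceq P'\preceq P^+$ with $H(P,P^\pm)\le r$. The *angle* of $P$ at $t$ is $\theta_P(t)=\arcsin\sqrt{P(t)}$. Let $a\le a'$ be the smallest and largest values of the CDF before the last point. The *spread* of $P$ is
$$\ell(P)=1+\operatorname{logit}a'-\operatorname{logit}a,$$
where $\operatorname{logit}x=\ln\frac{x}{1-x}$, and $\ell(P)=1$ if $a=a'$.

**Lemma 1.**

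- (a) $d$ is a metric, $d\le H$, and $|\theta_P(t)-\theta_{P'}(t)|\le2d(P,P')$ for all $t$.
- (b) If $|\theta_P(t)-\theta_{P'}(t)|\le\gamma$ for all $t$, then $d(P,P')^2\le2\gamma^2\ell(P)$.
- (c) The empirical law $\hat P$ of $N$ samples satisfies $\mathbb E\exp\big(N\,d(P,\hat P)^2/C\big)\le e^{C\ell(P)}$.

All proofs are in Appendix A. Part (b) is an estimate of the kind used by Hu and Ghuge (2026). Part (c) says that in sandwich distance a law behaves as if it had $\ell(P)$ parameters, however large its support.

## 3 Configuration Procedures

Section 3.1 defines what a prover can achieve and shows how far any real procedure must fall behind. Section 3.2 describes a pilot experiment shared by our two procedures. Sections 3.3 and 3.4 match the lower bounds, first without and then with knowledge of the objective.

### 3.1 Hypothetical Verification Procedures

The skeptic of Graham et al. (2023b) is shown truncated CDFs. Ours must pay for runs. The prover knows the input and chooses the skeptic's procedure, which must be reliable on every other input too.

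**Definition 2 (verifiable claim).** A *monotone claim* is a set of runtime distributions that is closed upward or closed downward under $\succeq$. It is *$b$-verifiable at $F$* if some procedure accepts with probability at most $1/10$ on every distribution outside the claim, while on $F$ it accepts with probability at least $1/2$ and takes expected time at most $b$.

**Definition 3 (verification time).** An *$\epsilon$-shortlist* contains every optimal algorithm and only $\epsilon$-optimal ones. An *$\epsilon$-verifier* halts almost surely on the actual input and, on every input, returns something other than an $\epsilon$-shortlist with probability at most $1/10$. Let $V_\epsilon$ be $n$ plus the infimum of the expected times of $\epsilon$-verifiers on the actual input.

If the optimum is unique, $V_0$ is the cost of verifying which algorithm it is. For $\epsilon>0$, a shortlist obliges the prover to account for every algorithm. A prover who only had to name one could point to an algorithm of utility 1 and ignore the rest, while a real procedure would have to search for it.

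Fix a procedure $\mathcal A$ and an algorithm with distribution $F$. Let $N_k$ be the expected number of $\mathcal A$'s runs of this algorithm that enter block $k$, on the actual input. Call $G$ a *decoy* against $\mathcal A$ if, for some division into blocks, its block laws $Q_k'$ satisfy
$$\sum_{k\le K+1}N_kH^2(Q_k,Q'_k)\le\frac1{2000}.\tag{2}$$
Call $G$ *enclosed* if $G^-\preceq G\preceq G^+$ for two decoys $G^\pm$.

**Lemma 2.** Suppose $\mathcal A$ has finite expected time on the actual input, and its output lies in a set $E$ with probability at least $1/2$. If one or two of the distributions are replaced by decoys, the output lies in $E$ with probability more than $1/10$.

This is a form of Hellinger subadditivity (compare Jayram, 2009). Whatever a skeptic accepts must also be true of the decoys.

Say that $J\subseteq\mathbb R$ *reaches at least as high* as $J'$ if each point of $J'$ is at most some point of $J$. Any two sets are comparable in this way. Given intervals $J_1,\dots,J_n$, the *leader* is an algorithm whose interval reaches highest, and the *challenger* is one that reaches highest among the rest. The leader $i$ is *$\epsilon$-certified* if $x\ge y-\epsilon$ for all $x\in J_i$ and $y\in\bigcup_{j\ne i}J_j$.

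**Lemma 3.** Fix an $\epsilon$-verifier with finite expected time. Let $I_i$ be the convex hull of the values of $\Phi$ on the decoys for $F_i$. Suppose $\Phi(F_i)\in J_i$ for all $i$, and $J_i\subseteq I_i$ for the leader and the challenger. Then the leader is $\epsilon$-certified. If $\epsilon=0$ and the optimum is unique, the certifying inequalities are strict.

For monotone $\Phi$, every enclosed distribution has its value in $I_i$. So our procedures only need to rule out distributions that are not enclosed. The following theorem limits how quickly this can be done.

**Theorem 1.** Let $B$ and $v$ be sufficiently large.

- (a) Consider the deadline claims $\{G:G(t)\le a\}$ and $\{G:G(t)>a\}$. Suppose that on every $F$, with probability at least $1-\delta$, a procedure asserts all of these that are $B$-verifiable at $F$ and none that is false. Then on some $F$ its expected time is $\Omega(B\log B\,\log(\log B/\delta))$.
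- (b) Let $n=2$ and let $\Phi$ be expected utility for $u(t)=t^{-1/4}$. Suppose a procedure names a suboptimal algorithm with probability at most $\delta$ on every input. Then on some input with $V_0=O(v)$, it takes expected time $\Omega(v\log(v/\delta))$ to name an algorithm.
- (c) For some non-monotone objective with values in $[0,1]$, statement (b) holds with the bound $\Omega(v^{3/2})$.

Part (a) adapts the difficulty of reading many noisy bits (Feige et al., 1994). Part (b) adapts the lower bound of Luby et al. (1993).

### 3.2 Pilot Procedure

The pilot works on one algorithm. Its budget $B\ge4$ is a power of two, and $A$ is a large universal integer.

> **Algorithm 1: Pilot$(B)$**
>
> 1. For each power of two $\kappa\le B$, do runs at captime $\kappa$ until their total time is at least $AB$. Let $R(\kappa)$ be their number, and set $\hat c(\kappa)=AB/R(\kappa)$. Set $\kappa_1=1$. While $\kappa_k<B$, let $\kappa_{k+1}$ be the least power of two in $(\kappa_k,B]$ with $\hat c(\kappa_{k+1})\ge8\hat c(\kappa_k)$, or $B$ if there is none.
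> 2. For each $k$, do $R(\kappa_k)$ new runs at captime $\kappa_k$, and let $n_k$ count those that enter block $k$. Keep the $K$ blocks that precede the first one with $n_k<A$. All later times form block $K+1$.
> 3. For each $k\le K$, take $n_k$ draws from $Q_k$, and let $f_k$ count those that finish within the block.

We always have $n_k\le n_1=AB$ and $1\le K\lesssim\log B$. Set $\sigma_0=1/n_1$, and for $1\le k\le K$ set
$$\sigma_k=\frac{\sqrt{1+f_k}}{n_k},\qquad \alpha_k=\min\Big(\sigma_k,\max_{0\le j<k}\sigma_j\Big),\qquad \beta_k=\frac{\alpha_k^2}{2\sigma_k^2},$$
$$m_k=\Big\lceil\ln\frac1{\beta_k}+\ln\Big(1+\frac{n_k}{n_{k+1}}\Big)\Big\rceil,$$
reading $n_K/n_{K+1}$ as $n_1$. Here $\sigma_k$ estimates the sampling error in block $k$, and $\alpha_k$ is the part of it that an earlier block already matches. Only new records count, so the following sum telescopes on every execution:
$$\sum_k\ln(1/\beta_k)=K\ln2+2\ln\big(\max_k\sigma_k/\sigma_0\big)\lesssim\log B.\tag{3}$$

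We represent the earlier blocks by an artificial first point $\bot$. For a law $Q$ on block $k$ with finishing probability $p=1-q$, define
$$Q^\circ=\beta_kp\,\mathbf 1_\bot+(1-\beta_kp)\,Q,\qquad \operatorname{pad}_kQ=(1-1/n_1)\,Q^\circ+(1/n_1)\,\mathbf 1_\top ,$$
where $\mathbf 1_x$ is a point mass. We simulate one padded draw with two draws from $Q$, the first of which serves as a coin of bias $p$. If $p>0$, the extreme CDF values of the padded law satisfy $a'/a\le2/\beta_k$ and $1-a'\ge\max(1/n_1,q/2)$. So in all cases
$$\ell(\operatorname{pad}_kQ)\lesssim1+\ln(1/\beta_k)+\ln\min(n_1,1/q).\tag{4}$$
For a distribution $G$ with block laws $Q'_k$, put
$$d_k(F,G)=\sqrt{n_k}\;d(\operatorname{pad}_kQ_k,\operatorname{pad}_kQ'_k).$$
Also put $X_k=(1+n_kp_k)/(1+f_k)$. A *batch* is the work behind one count in step 1 or 2, or $n_k$ draws (plain or padded) from block $k$.

**Lemma 4.** There is an event of probability at least $0.99$, determined by steps 1 and 2 and called *success*, on which:

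- (a) $n_kw_k\asymp B$ for $k\le K$;
- (b) every procedure that spends expected time at most $b$ on the algorithm has $N_{K+1}+\sum_{k\le K}N_k/n_k\lesssim b/B$;
- (c) $\ell(\operatorname{pad}_kQ_k)\lesssim m_k$ and $\sum_km_k\lesssim\log B$.

Let $\lambda=\lceil\ln(\ln B/\delta)\rceil$. The *boosted* pilot replaces each count by the median of $O(\lambda)$ independent copies. With probability at least $1-\delta/3$, it succeeds and every $X_k$ lies in $[1/20,20]$. For either pilot and any $U$, the probability that it succeeds but the first $U$ batches take more than $CB(U+\ln(1/\delta))$ time is at most $\delta/3$.

**Lemma 5.** Suppose the pilot succeeds, and let $\mathcal A$ spend expected time at most $b$ on the algorithm. There are weights $\omega_k\ge0$, depending on $\mathcal A$ and the pilot, with the following property. Every distribution $G$ lies between two distributions for which the sum in (2) is at most
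$$C\Big(\frac bB+\sum_{k\le K}\omega_k\big(1+d_k(F,G)^2\big)\Big).$$
Moreover, $\sum_k\omega_k\lesssim b/B$ whenever all $X_k\in[1/20,20]$. For the plain pilot, this bound holds in expectation over step 3.

By Lemmas 1 and 4, the padded laws together have only $O(\log B)$ effective parameters. Lemma 5 says that learning them suffices against every prover. Its proof realizes each change to an artificial atom by a change to real mass in earlier blocks.

### 3.3 Envelope Procedure

Let $\Psi(\theta)=\sin^2\theta$ on $[0,\pi/2]$, extended by 0 to the left and 1 to the right.

> **Algorithm 2: Envelope$(B,\delta)$**
>
> 1. Run the boosted pilot.
> 2. For each $k\le K$, let $\hat Q_k$ be the empirical law of $\lambda m_kn_k$ draws from $Q_k$.
> 3. With $\gamma_k=C/\sqrt{m_kn_k}$, set $Q_k^\pm(t)=\Psi\big(\theta_{\hat Q_k}(t)\pm\gamma_k\big)$ for $t$ in block $k$.
> 4. Return the distributions $F^\pm$ given by (1). Runs that enter block $K+1$ finish at once under $F^+$ and never finish under $F^-$.
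>
> If the time reaches $CB\lambda\log B$, stop and return the point masses at $\infty$ and at $1$.

**Theorem 2.** There is a universal $C_0$ for which the following holds on every $F$. Envelope takes time $O(B\log B\,\log(\log B/\delta))$. With probability at least $1-\delta$:

- $F^-\preceq F\preceq F^+$;
- $F^-$ and $F^+$ are enclosed against every procedure that spends expected time at most $B/C_0$ on the algorithm;
- $F^-$ and $F^+$ both satisfy every monotone claim that is $B/C_0$-verifiable at $F$.

A monotone claim satisfied by both curves is true of everything between them. The user may therefore inspect the data, choose any number of objectives, and check each claim with two evaluations. By Theorem 1(a), the time is optimal even if only deadline utilities are of interest.

To configure, we must also divide time among algorithms. We use a *credit scheme*. Each algorithm has a sequence of calls with budgets $B=4,8,16,\dots$, and the price of a call is its time limit. In each round, the leader and the challenger receive one credit each. An algorithm makes its next call as soon as it can pay for it.

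**Corollary 1.** Let $\mathcal F$ be any family of monotone objectives, and let $\epsilon\ge0$. Suppose every $\Phi\in\mathcal F$ has an $\epsilon$-verifier that spends expected time at most $b_i$ on each algorithm $i$, where $b_i\ge4$. A procedure that is given only $\mathcal F$, $\epsilon$ and $\delta$ achieves the following with probability at least $1-\delta$. It stops within time
$$O\Big(\sum_ib_i\log b_i\,\log\frac{n\log b_i}{\delta}\Big)$$
with envelopes that certify an $\epsilon$-optimal algorithm for every $\Phi\in\mathcal F$.

The verifier may be different for each objective, and there is no charge for the size of $\mathcal F$.

### 3.4 Monotone Racing

Envelope pays for high confidence in every block. When $\Phi$ is known, we can first search cheaply for the blocks that matter, and then buy confidence only there.

An *estimate* $x$ is a tuple of empirical padded laws. We extend $d_k$ to estimates in the obvious way. For weights $\rho\ge0$, define
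$$D_\rho^2=\sum_k\rho_kd_k^2,\qquad \Phi[x,\rho,r]=\{\Phi(G):D_\rho(x,G)\le r\}.$$
Let $\mathcal R$ be the finite set of weight vectors whose entries are multiples of $1/K$ and sum to at most 2. The radii $r_0,r_1$ below are universal constants.

> **Algorithm 3: Interval$(B,\delta)$**
>
> 1. Run the plain pilot. Set $M=\sum_km_k$, $L=\ln(B/\delta)$, and $W_k=m_k$ for each $k$.
> 2. For $s=1,\dots,M$:
>    - Let $x_s$ use *version* $\lfloor\log_2(W_k/m_k)\rfloor$ of each block $k$. Version $j$ is the empirical law of $2^jm_k$ fresh padded batches, drawn when first needed.
>    - Choose $\rho^+\in\mathcal R$ so that $\Phi[x_s,\rho^+,r_1+3r_0]$ reaches least high. Choose $\rho^-$ in the same way for $-\Phi$.
>    - Set $\rho_s=\rho^++\rho^-$ and add $\rho_s$ to $W$.
> 3. Let $\bar\rho$ be the average of the $\rho_s$. Form $x$ from $1+\lfloor L\bar\rho_k\rfloor$ fresh padded batches of each block $k$.
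> 4. Return the convex hull of $\Phi[x,\bar\rho,r_0]$.
>
> If the time reaches $CBL$, stop and return $\mathbb R$.

**Lemma 6.** Let $\Phi$ be monotone and $\delta\le0.01$. The returned interval contains $\Phi(F)$ with probability at least $1-\delta$. Fix a procedure that spends expected time at most $B/C_0$ on the algorithm, and let $I$ be the convex hull of the values of $\Phi$ on its decoys. The returned interval lies in $I$ with probability at least $0.9$.

A badly estimated block may look useful and attract weight. That weight then pays for a better estimate of the block, so the search needs no union bound over blocks.

> **Algorithm 4: Monotone Racing$(\delta)$**
>
> For epochs $r=1,2,\dots$:
>
> 1. Reset all credits and budgets. Set $J_i=\mathbb R$ for all $i$, and $\delta_r=\delta4^{-r}/10$.
> 2. Run $2^r$ rounds of the credit scheme with calls to Interval$(B,\delta_r)$. After a call on algorithm $i$, intersect $J_i$ with the result.
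> 3. After each round, announce the leader and the least $\epsilon\ge0$ for which it is certified, if any. If its interval lies strictly above all others, announce it as the unique optimum.

**Theorem 3.** For every monotone objective and every input, all announcements of Monotone Racing are true with probability at least $1-\delta$. For every $\epsilon\ge0$, the expected time until it announces a guarantee of $\epsilon$ or better is
$$O\big(V_\epsilon\log(V_\epsilon/\delta)\big).$$
If the optimum is unique, a unique optimum is announced in expected time $O(V_0\log(V_0/\delta))$.

By Theorem 1(b), this function of $V_0$ and $\delta$ cannot be improved, even for two algorithms and one fixed utility function.

## 4 Examples

We ran no experiments. Two calculations relate our bounds to earlier procedures.

**Bad Algorithms Are Charged for Short Captimes.** Let $\Phi$ be expected utility for a nonincreasing $u$ with values in $[0,1]$ and limit 0. Let $\Delta_i$ be the optimality gaps, let $0<\epsilon\le1$, and let $\kappa_i^*$ be the least $\kappa\ge1$ with $u(\kappa)(1-F_i(\kappa))\le(\Delta_i+\epsilon)/16$. Then for $n\ge2$,
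$$V_\epsilon\lesssim\log n\sum_i\frac{\mathbb E\min(T_i,\kappa_i^*)}{(\Delta_i+\epsilon)^2}.$$
To see this, consider a verifier whose attempt $r=1,2,\dots$ does $O((r+\log n)/(\Delta_i+\epsilon)^2)$ runs of each $i$ at captime $\kappa_i^*$. Except with probability $2^{-r}/10$, the Hoeffding intervals of Graham et al. (2023b, Lemma 4) are valid and have widths at most $(\Delta_i+\epsilon)/8$. Such intervals prove that $\{i:\Delta_i\le\epsilon/2\}$ is an $\epsilon$-shortlist, and the verifier stops when they do. Up to constants in the threshold and logarithmic factors, Theorem 3 thus attains the total time of the gap-dependent captimes that those authors sought.

**One Captime per Algorithm Is Not Enough.** Take the input from the proof of Theorem 1(b) with $\kappa\asymp v^{3/4}$. The gap is of order $v^{-7/16}$, and the better algorithm looks worse at every captime below $\kappa$. UP uses one captime for all runs in a confidence bound. Its Hoeffding term falls below the gap only after $\Omega(v^{7/8})$ runs, which cost $\Omega(v^{13/8})$ at captime $\kappa$. Monotone Racing takes time $O(v\log(v/\delta))$.

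## 5 Conclusion

At constant confidence, not knowing the input costs a factor $\Theta(\log V)$ in the worst case. Serving all objectives at once costs a factor $\Theta(\log B\log\log B)$. These overheads are the same for expected utility as for arbitrary monotone objectives. What keeps configuration close to verification is the preference for faster runs.

The results have limits. They assume independent runs, so they do not compete with procedures that exploit correlations on shared instances. For $\epsilon>0$, the benchmark is the verification of a shortlist. Only solver time is counted: Envelope is simple to compute, but Interval optimizes $\Phi$ over sets of distributions, which may be expensive. We have not optimized constants. An efficient version of Interval for expected utility would be a useful next step.

## A Deferred Proofs

### Lemma 1 (sandwich distance)

(a) If $P\preceq P_1$, some Markov kernel that never moves a point later maps $P$ to $P_1$. Applied to any $P_2$, it gives $P_3\succeq P_2$ with $H(P_1,P_3)\le H(P,P_2)$. The same holds with the order reversed.

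Suppose $P^+\succeq P'$ and $H(P,P^+)\le r$. The kernel from $P^+$ to $P'$ maps $P$ to a law below $P$ and within $r$ of $P'$. Treating $P^-$ likewise gives symmetry. Suppose also that $P_2\succeq P''$ and $H(P',P_2)\le r'$. The kernel from $P'$ to $P^+$ maps $P_2$ to a law above $P''$ and within $r+r'$ of $P$. With its mirror image, this gives the triangle inequality.

Taking $P^\pm=P'$ gives $d\le H$. Finally, $P'(t)$ lies between $P^-(t)$ and $P^+(t)$, and coins with angles $\theta,\theta'$ have Hellinger distance $2\sin(|\theta-\theta'|/2)$.

(b) The laws $P^\pm(t)=\Psi(\theta_P(t)\pm\gamma)$ sandwich $P'$. The laws $P$ and $P^\pm$ are the images, under one map, of the densities $\Psi'$ and $\Psi'(\cdot\pm\gamma)$. This map collapses each of the two half-lines beyond the extreme angles of $P$. Each half-line contributes at most $\gamma^2$ to $H^2$, because $\sqrt\Psi$ and $\sqrt{1-\Psi}$ are 1-Lipschitz. Since $\Psi'$ is 2-Lipschitz, the part between them contributes at most $\int4\gamma^2\,d\theta/\sin2\theta=\gamma^2(\ell(P)-1)$.

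(c) We use two published bounds for $N$ samples. The Kolmogorov distance $\Delta$ between the empirical and true laws satisfies $\Pr(N\Delta^2>x)\le2e^{-2x}$ (Massart, 1990), so $\mathbb Ee^{N\Delta^2/2}\le2$. On $J$ points, $\mathbb Ee^{N\,\mathrm{KL}(\hat P\|P)/2}\le2^{J-1}$ (Agrawal, 2020, Theorem I.3).

We may assume $0<a\le a'<1$. Write $P$ and $\hat P$ as images, under the quantile map, of the uniform law $U$ on $[0,1]$ and its empirical law $\hat U$. Cover $[a,a']$ with $O(\ell(P))$ consecutive *inner* cells of logit width 1. Add one more such cell on each side, and two end cells. Let $u_j$ and $\hat u_j$ be the true and empirical cell masses. Let $\Delta_j$ be the Kolmogorov distance between the two conditional laws on cell $j$, or 0 if the cell is empty. Put
$$Y=\sum_j\big(\sqrt{\hat u_j}-\sqrt{u_j}\big)^2+\sum_j\hat u_j\Delta_j^2 .$$
Condition on the cell counts and use $H^2\le\mathrm{KL}$. This gives $\mathbb Ee^{NY/2}\le4^J$, where $J$ is the number of cells. Also $\sum_ju_j\Delta_j^2\le2Y$. It remains to show $d(P,\hat P)^2\lesssim Y$.

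Rescale $\hat U$ so that each cell has mass $u_j$, filling empty cells uniformly. This costs at most $Y$ in $H^2$. Make the non-inner cells uniform, which leaves the image unchanged. Make the cells with $\Delta_j>1/3$ uniform, at a cost of at most $18\sum_ju_j\Delta_j^2$. Call the result $\tilde U$. Its CDF is within $u_j\Delta_j\le u_j/3$ of the identity on each remaining cell $j$, and equals the identity elsewhere.

Starting from $U$, for each remaining $j$ move mass $u_j\Delta_j$ evenly from cell $j+1$ to cell $j-1$. These cells have masses within a factor $e<3$ of $u_j$, so the result is a probability law $U^+\succeq\tilde U$. It satisfies $H^2(U,U^+)\le\chi^2(U^+\|U)\lesssim\sum_ju_j\Delta_j^2$. The opposite moves give $U^-\preceq\tilde U$. Take images and apply (a). ∎

### Lemma 2 (decoys)

Whenever a run enters a block, draw its outcome in that block from the block law. Let $W_j$ be the square root of the likelihood ratio of the $j$th draw, modified input against actual input. On the actual input and given the past, $1-W_j$ has mean $H^2/2$ and second moment at most $H^2$, where $H$ is the distance between the two laws of that draw. By (2), these values of $H^2$ have expected total at most $\eta=10^{-3}$. Hence
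$$\mathbb E\sum_j(W_j-1)^2\le\eta,\qquad\mathbb E\Big|\sum_j(W_j-1)\Big|\le\eta/2+\sqrt\eta,$$
the second by orthogonality of martingale increments. Both quantities inside the expectations are at most $1/4$, except with probability $6\eta+4\sqrt\eta<0.14$. When they are, every $W_j\ge1/2$, so $\ln W_j\ge(W_j-1)-(W_j-1)^2$ and $\prod_jW_j^2\ge1/e$. On the modified input, $E$ therefore has probability at least $0.36/e>0.1$. ∎

### Lemma 3 (leader and challenger)

Let $i$ be the leader and $j$ the challenger. Suppose the verifier omits $i$ with probability at least $1/2$. By Lemma 2, no decoy for $F_i$ makes $i$ optimal, and $F_i$ is itself a decoy. So $I_i$ lies strictly below the optimal value. That value belongs to another algorithm's interval, which contradicts the choice of leader.

Thus $i$ is listed with probability at least $1/2$. Lemma 2 gives $\Phi(G_i)\ge\Phi(G_j)-\epsilon$ for all decoys $G_i,G_j$. This extends to $I_i$ and $I_j$, and $J_j$ reaches at least as high as every remaining interval. If $\epsilon=0$ and the optimum is unique, the output is exactly $\{i\}$ with probability at least $0.9$. Lemma 2 then gives $\Phi(G_i)>\Phi(G_j)$. ∎

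### Theorem 1 (lower bounds)

Let $N(t)$ be the expected number of runs of the relevant algorithm that execute step $t$. It is nonincreasing, and $\sum_tN(t)$ is at most the expected time.

(a) Let $v=B/C$ and $t_k=16^k$ for $k=1,\dots,K$, where $K\asymp\log B$ is maximal with $t_K\le v/100$. A run finishes only at these steps. On reaching $t_k$, it finishes with probability $t_k/v$ or $4t_k/v$, according to a bit. Depending on that bit, $F(t_k)\le1.3\,t_k/v$ or $F(t_k)\ge4t_k/v$. So the true comparison of $F(t_k)$ with $2t_k/v$ is verifiable with $O(v/t_k)$ runs at captime $t_k$, and is $B$-verifiable. The procedure must therefore recover all $K$ bits with probability $1-\delta$.

Choose the bits uniformly. The likelihood factorizes, so the bits are independent given the transcript. Let $e_k\le1/2$ be the posterior probability of the less likely value of bit $k$. Then $\mathbb E\prod_k(1-e_k)\ge1-\delta$. With probability at least $1/2$ we thus have $\sum_ke_k\le3\delta$, and then half the $e_k$ are at most $6\delta/K$. Compute the expected log-likelihood ratio of the true bit against its flip in two ways:
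$$\mathbb E\Big[(1-2e_k)\ln\frac{1-e_k}{e_k}\Big]\lesssim\frac{N(t_k)\,t_k}{v},$$
where $N$ is averaged over the bits. Summing over $k$ shows that the expected time is $\Omega(vK\log(K/\delta))$.

For (b) and (c), we bound $V_0$ by giving a few inequalities that imply the answer. Each can be tested with error $2^{-r}/100$ in time $O(rv)$, by Chernoff bounds. Repeating the tests for $r=1,2,\dots$ until all pass gives a verifier with expected time $O(v)$.

(b) Let $\gamma=v^{-1/2}$. Algorithm 2 always takes 16 steps, so its utility is $1/2$. On the *null* input, algorithm 1 finishes at step 1 with probability $1/2-\gamma$ and otherwise never finishes. For each power of two $\kappa\in[v^{3/4},v/2]$, *input $\kappa$* moves mass $\kappa/v$ from $\infty$ to $\kappa$. The inequalities
$$\Pr(T_2<16)\le\gamma/2,\qquad\Pr(T_1=1)\ge1/2-2\gamma,\qquad\Pr(T_1=\kappa)\ge\kappa/(2v)$$
imply that algorithm 1 is the unique optimum, since $\kappa^{3/4}/v\ge v^{-7/16}$. So $V_0=O(v)$ on input $\kappa$.

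Suppose the expected time is at most $\tau$ on each input $\kappa$, and stop the procedure at time $10\tau$. It names algorithm 1 with probability at least $0.8$ on input $\kappa$, and at most $0.1$ on the null input. The two executions can be coupled to differ with probability at most $N(\kappa)\cdot2\kappa/v$, where $N$ refers to the null input. Hence $N(\kappa)\kappa\ge0.35v$ for each $\kappa$, and $10\tau\ge\sum_\kappa N(\kappa)\kappa/2\gtrsim v\log v$.

Now change the null input so that $\Pr(T_1=1)=1/2+\gamma$. The inequalities $\Pr(T_1=1)\ge1/2+\gamma/2$ and $\Pr(T_2<16)\le\gamma/2$ again give $V_0=O(v)$. Each run contributes $O(1/v)$ to the KL divergence from the null input, and the total must be $\Omega(\log(1/\delta))$. So the expected time is $\Omega(v\log(1/\delta))$.

(c) Let $\Phi(G)=\frac34G\{1\}+\max_ZG(Z)$, where $Z$ ranges over sets of $v$ integers in $(v,3v]$. Algorithm 2 always takes one step. Algorithm 1 is uniform on such a set $Z$. The inequalities $\Pr(T_1\in Z)\ge0.9$ and $\Pr(T_2=1)\ge0.9$ make algorithm 1 the unique optimum, so $V_0=O(v)$. If algorithm 1 is instead uniform on all of $(v,3v]$, it is suboptimal. For random $Z$, a list of $s$ samples is within total variation $O(s^2/v)$ of uniform samples, since the two laws agree given that no value repeats. So $\Omega(\sqrt v)$ runs must pass step $v$. ∎

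### Lemma 4 (pilot)

A $\kappa$-capped runtime has variance at most $\kappa c(\kappa)$. Apply Chebyshev's inequality to the total time of the first $\lfloor2AB/c(\kappa)\rfloor$ runs, and of the first $\lfloor AB/(2c(\kappa))\rfloor$ runs. It shows that $\hat c(\kappa)$ is within a factor 2 of $c(\kappa)$, except with probability $O(\kappa/(AB))$. These probabilities sum to $O(1/A)$. When all the estimates are this accurate, $c(2\kappa)\le2c(\kappa)$ gives
$$2c(\kappa_k)\le c(\kappa_{k+1})\le64c(\kappa_k)\qquad(k\ge1),\tag{5}$$
except that the first inequality may fail when $\kappa_{k+1}=B$.

In step 2, $n_k$ is binomial with mean $\mu_k$ within a factor 2 of $AB/w_k$. These means fall by a factor of at least 8 from block to block, except possibly at the last. Let $k^*$ be the first index with $\mu_k<A/2$, if there is one. By Chebyshev's inequality, except with probability $O(1/A)$, we have $n_k\in[\mu_k/2,2\mu_k]$ for all $k<k^*$, and $n_{k^*}<A$. Success means that all these events hold. It gives (a), and shows that the first discarded block, if any, has $w\ge B/4$.

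For (b), note that $N(t+1)\le N(t)\Pr(T>t\mid T>t-1)$. So $N(t)=g(t)S(t-1)$ for a nonincreasing $g\ge0$. Also $c(\kappa)=\sum_{t\le\kappa}S(t-1)$. For each block $k\ge2$ from step 1, (5) gives
$$N_kw_k=g(\kappa_{k-1}+1)\,c(\kappa_k)\le128\,g(\kappa_{k-1}+1)\big(c(\kappa_{k-1})-c(\kappa_{k-2})\big)\le128\sum_{t\in\text{block }k-1}N(t).$$
(Unreachable blocks have $N_k=0$ and can be ignored.) With $N_1w_1\le b$, this yields $\sum_kN_kw_k\le129b$. That bounds $\sum_kN_k/n_k$, and also $N_{K+1}$ if a block was discarded. Otherwise $\kappa_K=B$ and $N_{K+1}\le b/B$.

For (c), if $k<K$ then $1\le1/q_k\le w_{k+1}/w_k\asymp n_k/n_{k+1}$. The first claim follows from (4). The second follows from (3) and $w_K\lesssim B$.

Success asks each count to lie in a given interval. Also $\mathbb E[1/X_k]=1$, and $\mathbb EX_k\le2$ because $\mathbb E[1/(1+f_k)]\le\min(1,1/(n_kp_k))$. So each of the $O(\log B)$ counts lies in its target interval with probability at least $0.8$. Medians and a union bound give the claim for the boosted pilot.

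Finally, as long as no step of the pilot has failed, the rest of the current batch has expected time $O(B)$ at every moment. Each stretch of $CB$ steps therefore completes a batch with conditional probability at least $1/2$. A Chernoff bound gives the last claim. ∎

### Lemma 5 (charging errors to earlier blocks)

Put
$$Z_k=d_k(F,G)+3,\qquad r_k=Z_k/\sqrt{n_k},\qquad \pi_k=p_k+1/n_k=X_kn_k\sigma_k^2 .$$
Since $H^2(Q^\circ,\operatorname{pad}_kQ)\le2/n_1$, the triangle inequality gives $d(Q_k^\circ,Q_k'^\circ)\le r_k$.

*Step 1: remove the artificial atom.* We construct block laws $Q_k^\pm$ with $H(Q_k,Q_k^\pm)\lesssim r_k$ and
$$e^{-e_k}\bar Q_k^+\le\bar Q_k'\le e^{e_k}\bar Q_k^-,\qquad\text{where } e_k=12Z_k\sqrt{X_k}\,\alpha_k+6r_k^2.\tag{6}$$
If $r_k>1/10$, take $Q_k^\pm=Q_k'$.

Otherwise let $a,a'\le1/2$ be the masses of $Q_k^\circ$ and $Q_k'^\circ$ at $\bot$. Write the laws that sandwich $Q_k'^\circ$ as $a^\pm\mathbf 1_\bot+(1-a^\pm)Q_k^\pm$. Then $a^-\le a'\le a^+$ and $|\sqrt{a^\pm}-\sqrt a|\le r_k$, so $a^\pm\le2/3$. Expanding the Hellinger distance gives
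$$r_k^2\ge\sqrt{(1-a)(1-a^\pm)}\;H^2(Q_k,Q_k^\pm).$$
The sandwich says that $(1-a^+)\bar Q_k^+\le(1-a')\bar Q'_k\le(1-a^-)\bar Q_k^-$. Moreover,
$$\Big|\ln\frac{1-a'}{1-a^\pm}\Big|\le3|a'-a^\pm|\le12r_k\sqrt a+6r_k^2\le e_k,$$
because $a\le\beta_k\pi_k\le X_kn_k\alpha_k^2$. This proves (6).

*Step 2: assign the errors.* For $0\le j<k$, let $\alpha_{jk}$ be the measure of the levels $y>0$ at which $j$ and $k$ are consecutive members of $\{h:\sigma_h>y\}$. Then
$$\sum_{j<k}\alpha_{jk}=\alpha_k,\qquad\sum_{k>j}\alpha_{jk}\le\sigma_j .$$
For $1\le j<k$, assign the part $e_{jk}=12Z_k\sqrt{X_k}\,\alpha_{jk}$ of $e_k$ to block $j$. Call the remainder $e_{kk}$. Since $\alpha_{0k}\le1/n_k$, we have $e_{kk}\lesssim(1+X_k)r_k^2$. Block $j$ receives the total $y_j=\sum_{k>j}e_{jk}$, and
$$\sum_{j\le k}e_j\le\sum_{j\le k}e_{jj}+\sum_{j<k}y_j.\tag{7}$$

*Step 3: absorb the errors.* Upper signs build the fast distribution, and lower signs build the slow one. Let $p_k^\pm$ be the finishing probability of $Q_k^\pm$.

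- If $0<y_k\le p_k^\pm/2$, set $s_k=y_k/p_k^\pm$ and $z_k=e_{kk}$.
- Otherwise set $s_k=0$ and $z_k=e_{kk}+y_k$.

Put $\Gamma_k=(\bar Q_k^\pm)^{1\pm s_k}$. For $t$ in block $k\le K$, define
$$\tilde S^\pm(t)=\exp\Big(\mp\sum_{j\le k}z_j\Big)\,\Gamma_k(t)\prod_{j<k}\Gamma_j(\kappa_j).$$
When $s_j>0$, the inequality $(1-p)^s\le e^{-sp}$ shows that the exponent changes $\Gamma_j(\kappa_j)$ by a factor of at least $e^{y_j}$ in the required direction. So (1), (6) and (7) give $\tilde S^+\le1-G\le\tilde S^-$ up to time $\kappa_K$.

The function $\tilde S^+$ is a survival function, with block survival functions $e^{-z_k}\Gamma_k$. The function $\tilde S^-$ may increase, so we replace it by its running minimum, started at 1. This is still at least $1-G$. Its block survival functions are $\min(1,e^{z'_k}\Gamma_k)$, where
$$z'_k=\min\Big(\sum_{j\le k}z_j-\sum_{j<k}z'_j,\;-\ln\Gamma_k(\kappa_k)\Big)\ge0 .$$
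The partial sums of $z'$ are at most those of $z$, and $N_k$ is nonincreasing. Hence $\sum_kN_kz'_k\le\sum_kN_kz_k$. In block $K+1$, give both distributions the block law of $G$. They now sandwich $G$ at all times.

*Step 4: bound the cost.* Multiplying a survival function by $e^{\mp z}$ and truncating at 1 moves the law by at most $z$ in total variation. It thus costs at most $2z$ in $H^2$.

Raising a survival function to the power $1+s$, with $|s|\le1/2$, costs at most $ps^2$. Indeed, the two laws are images of exponential variables with rates 1 and $1+s$, censored at $-\ln(1-p)$. These have KL divergence $p(s-\ln(1+s))\le ps^2$.

In either case of Step 3, absorbing $y_k$ therefore costs $O(y_k^2/(y_k+p_k^\pm))$. This is $O(r_k^2+y_k^2/\pi_k)$. The claim is clear if $y_k\le r_k^2$, and otherwise $\pi_k\lesssim p_k^\pm+r_k^2\le p_k^\pm+y_k$. By Cauchy–Schwarz,
$$\frac{y_j^2}{\pi_j}\lesssim\frac{1}{n_jX_j\sigma_j}\sum_{k>j}\alpha_{jk}X_kZ_k^2 .$$
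So the sum in (2) is $O(N_{K+1}+\sum_k\omega_kZ_k^2)$, with
$$\omega_k=\frac{N_k}{n_k}(1+X_k)+\sum_{1\le j<k}\frac{N_j}{n_j}\cdot\frac{\alpha_{jk}X_k}{\sigma_jX_j}.$$
Lemma 4(b) bounds $N_{K+1}$, which proves the main inequality.

*Step 5: sum the weights.* If all $X_k\in[1/20,20]$, then $\sum_k\omega_k\lesssim\sum_kN_k/n_k\lesssim b/B$.

For the plain pilot, write $\sum_{k>j}\alpha_{jk}X_k=\int_0^{\sigma_j}X_{k(y)}\,dy$. Here $k(y)$ is the first $k>j$ with $\sigma_k>y$, and the integrand is 0 if there is none. The $f_k$ are independent. The event $k(y)=k$ constrains $f_k$ only to exceed a threshold, and $X_k$ decreases in $f_k$. So the integrand has mean at most 2 given $f_j$. With $\mathbb E[1/X_j]=1$, we get $\mathbb E\sum_k\omega_k\le5\sum_kN_k/n_k\lesssim b/B$. ∎

### Theorem 2 and Corollary 1 (envelopes)

Suppose the boosted pilot succeeds with all $X_k\in[1/20,20]$. The procedure then uses $O(\lambda\log B)$ batches. By Lemma 4, reaching the time limit adds at most $\delta/3$ to the failure probability.

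Fix $k$, let $N=\lambda m_kn_k$, and generate the draws from uniform variables. Cover $[1/N,1-1/N]$ with $O(\log N)$ windows of logit width at most 1. The endpoints of a window, together with the values $Q_k(t)$ inside it, cut $[0,1]$ into a finite law of spread at most 2. Apply Lemma 1(a,c) to these laws. Since $\ln(K\log N/\delta)\lesssim\lambda$, with probability $1-\delta/3$ all angle errors in all windows of all blocks are $O(\sqrt{\lambda/N})$. Outside the windows, monotonicity of CDFs adds at most $O(1/\sqrt N)$.

So $|\theta_{\hat Q_k}-\theta_{Q_k}|\le\gamma_k$ everywhere. This gives $Q_k^-\preceq Q_k\preceq Q_k^+$, and (1) gives $F^-\preceq F\preceq F^+$.

The angles of $Q_k^\pm$ are within $2\gamma_k$ of those of $Q_k$. Whether a padded draw from $Q$ is at most $t$ is decided by independent coins: one of bias $p$, one of bias $Q(t)$, and others that do not depend on $Q$. By data processing, the padded angles differ by $O(\gamma_k)$. Lemmas 1(b) and 4(c) now give
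$$d_k(F,F^\pm)^2\lesssim n_k\gamma_k^2m_k\lesssim1 .$$
For every procedure with $b\le B/C_0$, the bound in Lemma 5 is then $O(1/C_0)$. This is at most $1/2000$ for large $C_0$, so $F^\pm$ are enclosed. If the procedure verifies a monotone claim, Lemma 2 puts all its decoys in the claim. Every enclosed distribution is then in the claim too. This proves the theorem.

For the corollary, run the credit scheme with calls to Envelope$(B,\delta/(2n\log_2^2B))$. Keep each algorithm's latest envelope, starting from the trivial one. In each round, pick any $\Phi\in\mathcal F$ whose intervals $[\Phi(F_i^-),\Phi(F_i^+)]$ do not $\epsilon$-certify the leader, and credit that objective's leader and challenger. Stop when there is no such $\Phi$.

With probability at least $1-\delta$, every call satisfies Theorem 2. By Lemma 3, each round then credits some algorithm $i$ that has not yet made a call with $B\ge C_0b_i$. The number of rounds is at most the total price of each algorithm's calls up to and including the first such call. The time is at most twice that number. ∎

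### Lemma 6 (intervals)

*Validity.* Let $\tau=CBL$ be the time limit, and condition on everything before step 3. Step 3 needs a run that enters block $K$. If $S(\kappa_{K-1})\le\delta/\tau$, it finds one in time with probability at most $\delta$, and otherwise the output is $\mathbb R$.

If $S(\kappa_{K-1})>\delta/\tau$, then $\sum_{k<K}\ln(1/q_k)\le\ln(\tau/\delta)$. By (3) and (4), the padded spreads sum to $O(L)$. Apply Lemma 1(c) to the independent samples of step 3, imagining them completed regardless of the limit. With probability at least $1-\delta$,
$$L\,D_{\bar\rho}(x,F)^2\le\sum_k\big(1+\lfloor L\bar\rho_k\rfloor\big)\,d_k(x,F)^2\le r_0^2L$$
for a universal $r_0$. On this event the output contains $\Phi(F)$.

*Accuracy.* We first ignore the time limit. With probability at least $0.98$, the pilot succeeds and $\sum_k\omega_k\lesssim1/C_0$ in Lemma 5. Condition on such a pilot. Normalize $\omega$ to sum to 1 and round it up to $\rho^*\in\mathcal R$; if $\omega=0$, take any $\rho^*$. If $C_0$ is large in terms of $r_0$ and $r_1$, Lemma 5 gives
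$$D_{\rho^*}(F,G)\le2r_1+3r_0\quad\Longrightarrow\quad\Phi(G)\in I.\tag{8}$$

Let $\xi_{kj}$ be the squared $d_k$-error of version $j$ of block $k$. Lemmas 1(c) and 4(c) give $\mathbb E\xi_{kj}\lesssim2^{-j}$. Bounding the current version's error by the sum over all versions gives $\mathbb ED_{\rho^*}(x_s,F)^2\lesssim1$ for every $s$.

The $W_k$ sum to at most $5M$, so step 2 uses at most $10M$ batches. While version $j$ of block $k$ is current, the block receives total weight at most $2^jm_k+4$. Whether a version is needed is decided before it is drawn. Therefore
$$\mathbb E\sum_sD_{\rho_s}(x_s,F)^2\lesssim\sum_{k,j}m_k\Pr(\text{version $j$ of block $k$ is drawn})\le10M .$$
By Markov's inequality, there is a universal $r_1$ such that, with probability $0.99$, at least half the iterations $s$ satisfy both $D_{\rho^*}(x_s,F)\le r_1$ and $D_{\rho_s}(x_s,F)\le r_1$.

In such an iteration, (8) gives $\Phi[x_s,\rho^*,r_1+3r_0]\subseteq I$. Let $G$ satisfy $\Phi(G)\notin I$, so that $\Phi(G)$ lies above or below all of $I$. By the choice of $\rho^+$ or $\rho^-$, we have $D_{\rho_s}(x_s,G)>r_1+3r_0$. Hence $D_{\rho_s}(F,G)>3r_0$. Averaging over iterations gives
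$$D_{\bar\rho}(F,G)^2>\tfrac92r_0^2>(2r_0)^2 .$$
With probability $1-\delta$, step 3 has $D_{\bar\rho}(x,F)\le r_0$, since the spreads sum to $O(\log B)$. It then excludes every such $G$, so the output lies in $I$.

After a successful pilot, the whole call uses $O(L)$ batches. By Lemma 4, the time limit adds at most $\delta/3$ to the failure probability, and the total is below $0.1$. The constants are chosen in this order: the time limit, then $r_0$ and $r_1$, then $C_0$. ∎

### Theorem 3 (Monotone Racing)

Epoch $r$ takes time at most $2^{r+1}$ and makes at most $2^{r+1}$ calls. So all intervals in all epochs are valid, except with probability $\sum_r2^{r+1}\delta_r\le\delta/5$. When they are valid, every announcement is true.

Fix $\epsilon$ with $V_\epsilon<\infty$. Choose an $\epsilon$-verifier with expected times $b_i$ such that $V=\sum_i(b_i+1)\le2V_\epsilon$. Fix an epoch $r$, and imagine the results of all its possible calls drawn in advance. Let $P_i$ be the total price of algorithm $i$'s calls, up to and including the first whose result lies in $I_i$. By Lemma 6, each call with $B\ge C_0b_i$ has this property independently with probability at least $0.9$. Budgets double, so
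$$\mathbb EP_i\lesssim(b_i+1)\ln\frac{b_i+1}{\delta_r},\qquad\mathbb E\sum_iP_i\lesssim V\big(r+\ln(V/\delta)\big).$$

Suppose the epoch's intervals are valid. By Lemma 3, each round before the required announcement credits some algorithm $i$ that has not yet paid $P_i$. The announcement is therefore made if $2^r>\sum_iP_i$.

By Markov's inequality, every epoch with $2^r\ge CV\ln(V/\delta)$ makes the announcement with probability at least $3/4$. Epochs are independent and their costs double, so the expected total time is $O(V\log(V/\delta))$. The strict case of Lemma 3 gives the statement about a unique optimum. ∎
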